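# Sharp Limits of Dictionary Learning for the Block Threshold Feature with Long Gaussian Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract**—The block threshold feature (BTF) finds the occupied sub-channels of a spectrum with one matrix product and one sort. Dictionaries have been trained to improve it, and we ask how much any training can gain. Consider $k$ active blocks of length $d$, placed uniformly among $N$ and carrying Gaussian amplitudes. Let $\rho=k/N$, let $\epsilon$ be the target mean miss rate, and put $a=\log(1/(\rho\epsilon))$. We take $a\to\infty$ with $\epsilon\le\rho^{\Omega(1)}$, $\rho a\to0$, $d=\Omega(a)$ and $k\ge d(\rho\epsilon)^{-1+o(1)}$. In this regime the least number of noiseless measurements over all dictionaries is $(1+o(1))kF^*$, with an explicit $F^*=\Theta(a)$. White noise multiplies it by $1+1/\mathrm{SNR}$. The lower bound assumes nothing about coherence, and it holds even if the receiver uses a second, freely learned dictionary. There is a critical block length $r^*=\Theta(a)$. Below it, random orthonormal blocks are optimal. Above it, random blocks of rank about $r^*$ are optimal, and every tight frame with orthonormal blocks loses a factor of order at least $\sqrt{d/a}$.

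**Index Terms**—Block sparsity, converse bounds, dictionary learning, support recovery, threshold feature.

## I. INTRODUCTION

Compressive spectrum sensing locates primary users (PUs) in a wide band from sub-Nyquist samples $y=Dx+\mathbf n$. Each PU fills a whole sub-channel, so $x$ is block sparse. The cheapest detector for such a signal is the BTF,

$$\tilde x=\max\nolimits_k(D^Ty),\tag{1}$$

which keeps the $k$ blocks of $D^Ty$ of largest energy.

Lu, Xu, Wang and Tian [1] proposed to improve this detector by learning the dictionary. They derive sufficient conditions based on coherence and turn them into training penalties. One penalty, $\|D^TD-I\|_F^2$, is minimized by tight frames and is meant to make each block nearly orthonormal. Sufficient conditions cannot show how much room for improvement exists, or whether these targets are the right ones. We therefore ask: *which dictionary is best for the BTF, and how many measurements does it need?*

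A bound over all dictionaries meets two obstacles. First, a dictionary may be sparse or clustered, so the interference seen by a block can be far from Gaussian. Second, the cutoff in (1) is an order statistic and need not concentrate. Remark 3 gives an optimal dictionary whose scores all share a large random term.

### A. Related Work

Learning a dictionary for thresholding was proposed by Xu *et al.* [2], who expected the Gaussian matrix that generated their data to be nearly the best choice. The block version in [1] outperformed that baseline in simulations. Other designs for block-sparse recovery also minimize coherence [3], [4]. Bajwa and Mixon [5] proved average-case guarantees for (1) with incoherent orthonormal blocks and $m\ge2kd$ measurements. None of these works bounds the average-case performance of the best dictionary.

For i.i.d. matrices, scalar thresholding is analysed in [6], [7]. The closest work is that of Reeves and Gastpar [8]. They measure $J$ jointly sparse vectors with independent Gaussian matrices and give the sampling rate of matched filtering and thresholding in terms of chi-square quantiles. They also show that a logarithmic $J$ is beneficial. Our function $F(r)$ is the large-deviation form of their formula, and the idea of an optimal amount of diversity goes back to Pierce and Kennedy [9], [10]. What is new here is that no dictionary, however structured, improves on this tradeoff.

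Information-theoretic bounds such as [11] cannot give this conclusion. Without noise, $k+1$ measurements and rank-one blocks already identify the support by exhaustive search.

Our proof borrows the rank argument of conformal prediction [12], leave-one-out bounds on leverage scores [13], and the change of measure in [14].

### B. Our Contributions

All three results concern the Gaussian model and the regime (A1)–(A3) of Section II.

1) *A converse for all dictionaries:* Theorem 1 gives a lower bound with a sharp constant. It allows different dictionaries for acquisition and for analysis.

2) *An optimal dictionary:* Theorem 2 attains the bound with random blocks of rank $\min\{d,\lceil r^*\rceil\}$. No training is needed.

3) *The cost of the usual design targets:* Theorem 3 shows that tight frames with orthonormal blocks are suboptimal beyond $r^*$, and that learning the analysis dictionary cannot repair the loss.

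### C. Organization and Notations

Section II gives the model and the converse. Section III treats optimal and conventional dictionaries. Section IV evaluates the constants, and Section V concludes. Proofs are in the appendices.

We write $D_j\in\mathbb R^{m\times d}$ for the $j$-th block of $D$, and $A_j=D_jD_j^T$. The spectral and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $\dagger$ is the pseudoinverse. Eigenvalues are listed in decreasing order. Logarithms are natural, and $h(z)=z-1-\log z$.

## II. MODELS AND MEASUREMENT LIMITS

### A. Signal and System Models

A *dictionary* is a matrix $D\in\mathbb R^{m\times n}$ with $n=Nd$ and unit-norm columns. The support $S$ is a uniform $k$-subset of $\{1,\dots,N\}$, and

$$y=\sum_{j\in S}D_jx_j+\mathbf n,\qquad x_j\sim\mathcal N(0,I_d),\quad \mathbf n\sim\mathcal N(0,\sigma^2I_m),\tag{2}$$

with all variables independent and $\sigma\ge0$.

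The receiver has an *analysis dictionary* $B\in\mathbb R^{m\times n}$, which may be any matrix. It computes $T_j=\|B_j^Ty\|^2$ and outputs the set $\hat S$ of the $k$ largest scores. Ties are resolved in favour of inactive blocks, so they count as errors. The choice $B=D$ gives (1). The simulations in [1], [2] fix a Gaussian $D$ and learn $B$.

The mean miss rate is
$$p(D,B)=\mathbb E|S\setminus\hat S|/k.$$
This is $1-P_d$, where $P_d$ is the probability of detection used in [1].

With $\mathrm{SNR}=kd/(m\sigma^2)$, define the effective number of measurements
$$m_e=\Big(\frac1m+\frac{\sigma^2}{kd}\Big)^{-1}=\frac{m\,\mathrm{SNR}}{1+\mathrm{SNR}}.$$
Thus $m_e=m$ without noise.

For a target miss rate $\epsilon$, put $\rho=k/N$, $a=\log\frac1{\rho\epsilon}$ and $b=\log\frac1\epsilon$. All limits are along sequences with $a\to\infty$. We assume, for a constant $c>0$:

- **(A1)** $b\ge ca$ and $d\ge ca$.
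- **(A2)** $\rho a\to0$.
- **(A3)** $de^a\le ke^{o(a)}$.

Some form of (A2) is necessary, because $N$ orthogonal rank-one blocks give error-free noiseless detection with $m=k/\rho$. Condition (A3) holds, for example, if the bandwidth grows first and $\rho,\epsilon$ then tend to zero.

### B. The Limit for All Dictionaries

*Definition 1:* For real $r>0$, let $u>1>v>0$ solve $\frac r2h(u)=a$ and $\frac r2h(v)=b$. Set

$$F(r)=r\Big(\frac uv-1\Big),\qquad F^*=\min_{0<r\le d}F(r).\tag{3}$$

For $0<s<1$, let $f_s(\lambda)=\frac12[\log(1+s\lambda)-s\log(1+\lambda)]$.

**Lemma 1:**

(i) We have $F\ge2a$. The function $\log F$ is strictly convex in $\log r$, and it has a unique minimizer $r^*$ on $(0,\infty)$, determined by
$$\frac{\log v}{v-1}-\frac{\log u}{u-1}=1-\frac vu.\tag{4}$$
Hence $F^*=F(\min\{d,r^*\})$.

(ii) Under (A1), $r^*$ and $F^*$ are $\Theta(a)$. For $r=\Omega(a)$, the numbers $u$ and $1/v$ are bounded and $F(r)=\Theta(\sqrt{ar})$. For such $r$, multiplying $(a,b)$ by $1\pm\delta$ changes $F(r)$ and $F^*$ by a factor $1+O(\delta)$. If $r/a\to\infty$, then $F(r)\sim2\sqrt r(\sqrt a+\sqrt b)$.

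(iii) For $0<s<1$, we have $rf_s(F(r)/r)\le sa+(1-s)b$. If $\lambda_1,\dots,\lambda_d\ge0$ have sum at most $F^*$, then $\sum_lf_s(\lambda_l)\le sa+(1-s)b$.

*Proof:* See Appendix A. ■

**Theorem 1:** Assume (A1)–(A3). Every sequence of pairs $(D,B)$ with $p(D,B)\le\epsilon$ satisfies
$$m_e\ge(1-o(1))\,kF^*.$$

*Proof:* See Appendix B. ■

*Remark 1:* The proof replaces the cutoff by one computed from a small random sample of blocks, and it conditions on everything those blocks see. Successful detection then forces an inequality that is linear in the interference covariance and no longer involves the cutoff. This inequality can be averaged over several supports, which removes any benefit of non-Gaussian interference. Finally, a leverage bound gives a typical block a total signal-to-interference budget of about $m_e/k$. Lemma 1(iii) says that this budget is best divided equally among $\min\{d,r^*\}$ directions.

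## III. OPTIMAL DICTIONARIES FOR THE BLOCK THRESHOLD FEATURE

### A. Blocks of Reduced Rank

For an integer $r\le d$, let $Z\in\mathbb R^{r\times d}$ have unit-norm columns and satisfy $ZZ^T=(d/r)I$. Such a matrix always exists [15]. Let $U_1,\dots,U_N$ be independent, uniformly distributed $m\times r$ matrices with orthonormal columns. Define

$$D_j=U_jZ.\tag{5}$$

This is a dictionary whose blocks have rank $r$. For $r=d$ the blocks are orthonormal.

**Theorem 2:** Assume (A1) and $k\ge e^{\Omega(a)}$, the latter being implied by (A3). Let $r\le d$ satisfy $r=\Omega(a)$ and $\log r=o(a)$. Fix $\delta>0$. If $m_e\ge(1+\delta)kF(r)$, then the dictionary (5) satisfies $\mathbb E\,p(D,D)=o(\epsilon)$.

*Proof:* See Appendix C. ■

**Corollary 1:** Under (A1)–(A3), the threshold value of $m_e$ for miss rate $\epsilon$, over all dictionaries, is $(1+o(1))kF^*$. It is attained by (5) with $B=D$ and $r=\min\{d,\lceil r^*\rceil\}$.

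*Proof:* For this $r$, Lemma 1 gives $F(r)=(1+o(1))F^*$. Apply Theorems 1 and 2 and Markov's inequality. ■

### B. Tight Dictionaries

Let $\omega=\max_j\|D_j\|^2\ge1$. If $\nu$ is the sub-coherence used in [1], then $\omega\le1+(d-1)\nu$. Call a sequence of dictionaries *nearly tight* if $DD^T\succeq(1-o(1))(n/m)I$.

**Theorem 3:** Assume (A1)–(A3). If $D$ is nearly tight and $p(D,B)\le\epsilon$ for some $B$, then
$$m_e\ge(1-o(1))\,kF(d)/\omega.$$

*Proof:* See Appendix D. ■

**Corollary 2:** Assume (A1)–(A3), $\sigma=0$ and $\log d=o(a)$. With random orthonormal blocks, the threshold value of $m$ is $(1+o(1))kF(d)$, whether or not $B$ is optimized. The same lower bound holds for the column-normalized Gaussian matrix and for every tight frame with orthonormal blocks.

*Proof:* Achievability is Theorem 2 with $r=d$. Tight frames are covered directly by Theorem 3.

For the random dictionaries, Theorem 1 lets us assume $k\le m\le kF(d)$. Then $d+\log N=o(m)$ and $m=o(n)$. An $m\times n$ matrix with $\mathcal N(0,1/m)$ entries then has, with probability tending to one, all singular values $(1+o(1))\sqrt{n/m}$ and all block singular values $1+o(1)$ [16]. Normalizing its columns or orthonormalizing its blocks therefore gives a nearly tight dictionary with $\omega=1+o(1)$. Apply Theorem 3. ■

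*Remark 2:* In this setting, the best possible gain from dictionary design over random orthonormal blocks is the factor $F(d)/F^*$. It equals $1$ for $d\le r^*$, exceeds $1$ for $d>r^*$, and is of order $\sqrt{d/a}$. The gain is available only by changing the acquisition matrix. Moreover, a nearly tight dictionary that is optimal up to a constant must have $1+(d-1)\nu=\Omega(\sqrt{d/a})$.

*Remark 3:* Tightness cannot be dropped from Theorem 3. Let $\sigma=0$ and take $D_j=\operatorname{diag}(I_{d-r},U_j)$, which has $m+d-r$ rows. These blocks are orthonormal. Their scores differ from those of (5) by a common factor and a common additive term, so the output has the same law. Since $d=o(k)$, this dictionary is also optimal. For $d>r$ its block coherence is the largest possible for orthonormal blocks.

## IV. NUMERICAL VALUES

Table I lists rounded solutions of (3) and (4). These are values of the limit formula, not simulation results.

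**TABLE I: Optimal rank and measurements per PU**

| $b/a$ | $1/4$ | $1/2$ | $1$ |
|---|---|---|---|
| $r^*/a$ | 2.5 | 4.2 | 7.2 |
| $F(r^*)/a$ | 11.9 | 17.0 | 25.5 |

For comparison, when $b=a$ we have $F(100a)\approx49a$ and $F(1000a)\approx135a$. Write $\kappa_0\approx25.5$ for the last entry of the table.

**Corollary 3:** Let $k=N^{1-o(1)}$, $k=o(N/\log N)$ and $8\log N\le d\le N^{o(1)}$. Every pair $(D,B)$ that misses at most one PU on average has $m_e\ge(\kappa_0-o(1))k\log N$. For fixed $\delta>0$ and $m_e\ge(\kappa_0+\delta)k\log N$, the dictionary (5) with $r=\lceil r^*\rceil$ recovers $S$ exactly with probability tending to one.

*Proof:* Take $\epsilon=1/k$. Then $a=\log N$, $b\sim a$, and (A1)–(A3) hold. Apply Theorems 1 and 2. ■

## V. CONCLUSION

For Gaussian blocks in the regime (A1)–(A3), we have determined the number of measurements that the BTF needs with its best dictionary. Random orthonormal blocks are optimal up to a logarithmic block length. For longer blocks it pays to discard all but $r^*$ directions in each block.

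Three cases remain open:

- Bounded block lengths and non-Gaussian amplitudes, such as those simulated in [1].
- The sharp constant when (A3) fails, which includes exact recovery with $k=N^\theta$ and fixed $\theta<1$.
- A strong converse. We bound the mean miss rate and do not show that failure has probability tending to one.

## APPENDIX A
## PROOF OF LEMMA 1

(i) First, $F\ge r(u-1)\ge rh(u)=2a$. Put
$$\psi(z)=\frac{\log z}{z-1}=\int_0^\infty\frac{dt}{(z+t)(1+t)}.$$
Implicit differentiation gives $d\log u/d\log r=\psi(u)-1$, and likewise for $v$. Hence

$$\frac{d\log F}{d\log r}=1-u\,\frac{\psi(v)-\psi(u)}{u-v}=1-\int_0^\infty\frac{u\,dt}{(u+t)(v+t)(1+t)}.\tag{6}$$

As $r$ increases, $u$ decreases and $v$ increases. The last integral therefore decreases strictly, from $\infty$ to $1/2$. This proves (i).

(ii) The function $F$ is homogeneous of degree one in $(a,b,r)$, and $b/a$ lies in the compact interval $[c,1]$. This gives $r^*,F^*=\Theta(a)$. For $r=\Omega(a)$, the numbers $u$ and $1/v$ are bounded, and so is the slope (6). Together with homogeneity, this gives the claim about scaling. The estimates for $F(r)$ follow from $h(z)\sim(z-1)^2/2$ as $z\to1$.

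(iii) Differentiation in $z$ shows that

$$f_s(\lambda)=\min_{z>0}\tfrac12\Big[sh(z)+(1-s)h\Big(\frac z{1+\lambda}\Big)\Big],\tag{7}$$

with the minimum at $z=(1+\lambda)/(1+s\lambda)$. Taking $\lambda=u/v-1$ and $z=u$ proves the first claim.

Next,
$$f_s'(\lambda)=\frac{s(1-s)\lambda}{2(1+\lambda)(1+s\lambda)}\in[0,1].$$
This derivative rises from $0$ and then falls to $0$. The least concave majorant of $f_s$ is thus linear on some interval $[0,\lambda_s]$ and equal to $f_s$ beyond it. With $r=\min\{d,F^*/\lambda_s\}$, Jensen's inequality and $F^*\le F(r)$ give
$$\sum_lf_s(\lambda_l)\le rf_s(F^*/r)\le rf_s(F(r)/r).$$
Now use the first claim. ■

## APPENDIX B
## PROOF OF THEOREM 1

### A. Setup

By the tie convention, $|S\setminus\hat S|$ is upper semicontinuous in $y$. Replacing $\sigma=0$ by a sufficiently small positive value therefore keeps the miss rate below $2\epsilon$, and it only decreases $m_e$. We may thus assume $\sigma>0$ and $p(D,B)\le2\epsilon$.

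Fix $0<\gamma<1/10$, and put $a'=(1-3\gamma)a$ and $b'=(1-3\gamma)b$. By (A2), choose an integer $L\le a^2$ with $L/a\to\infty$ and $L\rho\to0$. Draw the following disjoint sets of blocks uniformly at random:

- *anchor sets* $\mathcal A_0$ and $\mathcal A_1$, of sizes $J_0=\lceil e^{(1-\gamma)a}\rceil$ and $J_1=\lceil e^{(1-\gamma)b}\rceil$;
- a set $S_0$ of size $\lceil\gamma k\rceil$;
- sets $S_1,\dots,S_L$, each of size $k'=k-1-J_1-|S_0|=(1-\gamma-o(1))k$;
- two single blocks $i$ and $i'$.

Together these use $o(N)$ blocks. We call their outcome *the draw*.

Let $\mathcal W$ be the span of the columns of $B_j$ for $j\in\mathcal A_0\cup\mathcal A_1$. By (A3), its dimension satisfies $q\le ke^{-\gamma a+o(a)}$. Let the rows of $W$ form a basis of $\mathcal W$. For $1\le t\le L$, define

$$\Sigma_0=\sigma^2I+\sum_{j\in\mathcal A_1\cup S_0}A_j,\qquad \Sigma_t=\Sigma_0+\sum_{j\in S_t}A_j,$$

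$$\Pi=I-\Sigma_0W^T(W\Sigma_0W^T)^{-1}W.$$

Note that $W\Pi=0$. For $y_t\sim\mathcal N(0,\Sigma_t)$, set
$$M_t=\operatorname{Cov}(B_i^Ty_t\mid Wy_t),\qquad M=\frac1L\sum_tM_t,\qquad C=B_i^T\Pi A_i\Pi^TB_i.$$

For $j\in\{i,i'\}$, let
$$\ell_j=\|\Sigma_0^{-1/2}(I-\Pi)D_j\|_F^2=\operatorname{tr}\big[(W\Sigma_0W^T)^{-1}WA_jW^T\big].$$
Consider the numbers $\operatorname{tr}[(W(\Sigma_0+A_j)W^T)^{-1}WA_lW^T]$ for $l\in S_0\cup\{j\}$. They are exchangeable and sum to at most $q$. The one with $l=j$ is at least $\ell_j/(1+\ell_j)$. Hence $\mathbb E[\ell_j/(1+\ell_j)]\le q/(\gamma k)$, and the event
$$\mathcal L=\{\ell_i,\ell_{i'}\le\ell\},\qquad \ell=e^{-\gamma a/2},$$
has probability $1-o(1)$.

### B. Detection Forces a Linear Inequality

For a $d\times d$ matrix $R\succ0$ with eigenvalues $z_l$, put $K(R)=\frac12\sum_lh(z_l)$. Call $(R,R')$ *admissible* if
$$K(R)\le a',\qquad K(R')\le b',\qquad \|R\|,\|R'\|\le\sqrt a.$$

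**Lemma 2:** Let $w\sim\mathcal N(\mu,V)$ and $\theta=\|\mu\|^2+\operatorname{tr}(VR)$. Each of the events $\{\|w\|^2\ge\theta\}$ and $\{\|w\|^2\le\theta\}$ has probability at least
$$\tfrac1{648}\exp\Big(-K(R)-26\sqrt{2\max\{1,\|R\|\}K(R)}\Big).$$

*Proof:* Write $w=\mu+V^{1/2}g$ with $g\sim\mathcal N(0,I)$, and change the law of $g$ to $\mathcal N(0,R)$. Under the new law, $X=\|w\|^2-\theta$ is a centred quadratic polynomial in Gaussian variables. Hypercontractivity [17] gives $\|X\|_4\le3\|X\|_2$.

If $X\not\equiv0$, Hölder's inequality gives $\mathbb E|X|\ge\|X\|_2/9$. Since $\mathbb EX_+=\mathbb EX_-=\mathbb E|X|/2$, the Cauchy–Schwarz inequality shows that each event has new probability at least $1/324$. This is also true if $X\equiv0$.

Under the new law, the log-likelihood ratio has mean $K(R)$ and variance
$$\tfrac12\sum_l(z_l-1)^2\le2\max\{1,\|R\|\}K(R).$$
It exceeds its mean by more than 26 standard deviations with probability at most $1/676$. Discard that event and change the measure back. ■

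**Lemma 3:** With probability $1-o(1)$ over the draw, every admissible pair satisfies

$$\operatorname{tr}(MR)<\operatorname{tr}\big((M+C)R'\big).\tag{8}$$

*Proof:* Fix $t$. Let $P_1$ be the experiment with support $\mathcal A_1\cup S_0\cup S_t\cup\{i\}$. Let $P_0$ be the experiment with $i'$ in place of $i$. Averaged over the draw, each is the model (2).

*Step 1: a sampled cutoff.* Let $\tau=\min_{j\in\mathcal A_1}T_j$ and $\mathcal G=\{\max_{j\in\mathcal A_0}T_j<\tau\}$. Given the draw, both depend on $y$ only through $\xi=Wy$.

If $\mathcal G$ fails, then an active anchor is missed or an inactive anchor is selected. Averaging over the draw,
$$P_1(\mathcal G^c)\le2\epsilon J_1+\frac{2\epsilon kJ_0}{N-k}=O(e^{-\gamma b}).$$

Under $P_1$, block $i$ is exchangeable with the members of $\mathcal A_1$. Under $P_0$, it is exchangeable with those of $\mathcal A_0$. At most one member of a set can be its strict minimum or its strict maximum. Therefore

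$$P_1(T_i<\tau)\le1/J_1,\qquad P_0(\mathcal G,\ T_i\ge\tau)\le1/J_0.\tag{9}$$

*Step 2: hiding the test block from the anchors.* With $x\sim\mathcal N(0,I_d)$ independent of $y_t$, let $Q_1$ be the law of $y_t+\Pi D_ix$. Let $Q_0$ be the law of $y_t+\Pi D_{i'}x$. For every draw in $\mathcal L$ and every event, we claim that

$$Q_e(\cdot)\le2P_e(\cdot)+2e^{-3a},\qquad e=0,1.\tag{10}$$

Let $j$ be the relevant block, $i$ or $i'$. Given $x$, the two laws are Gaussian with covariance $\Sigma_t\succeq\Sigma_0$, and their means differ by $(I-\Pi)D_jx$. Under $Q_e$, the log-likelihood ratio is $\mathcal N(\zeta/2,\zeta)$, where $\zeta\le\|\Sigma_0^{-1/2}(I-\Pi)D_jx\|^2$.

Since $\ell_j\le\ell$, we have $\mathbb Ee^{\zeta/(4\ell)}\le\sqrt2$. Thus $\zeta\le12a\ell=o(1/a)$, except with probability $\sqrt2e^{-3a}$. For such $\zeta$, the log-likelihood ratio exceeds $\log2$ with probability $o(e^{-3a})$. This proves (10).

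*Step 3: conditioning.* Because $W\Pi=0$, we have $\xi=Wy_t$ under both $Q_0$ and $Q_1$. Given the draw and $\xi$, the vector $B_i^Ty$ has law
$$\mathcal N(\mu,M_t+C)\ \text{ under }Q_1,\qquad \mathcal N(\mu,M_t+C')\ \text{ under }Q_0.$$
The mean $\mu$ is the same in both, and $C'\succeq0$.

Apply (10) to the three bounds of Step 1, and then use Markov's inequality. On $\mathcal L$, outside an event of probability $O(e^{-\gamma b})$ in the draw and $\xi$, we obtain

$$Q_0(T_i\ge\tau\mid\xi)\le e^{-(1-2\gamma)a},\qquad Q_1(T_i<\tau\mid\xi)\le e^{-(1-2\gamma)b}.\tag{11}$$

Since $Le^{-\gamma b}\to0$, with probability $1-o(1)$ the draw is such that every $t$ admits a value of $\xi$ satisfying (11).

*Step 4: eliminating the cutoff.* For an admissible pair, the lower bounds in Lemma 2 are at least $e^{-a'-O(a^{3/4})}$ and $e^{-b'-O(a^{3/4})}$. For large $a$, these exceed the respective right sides of (11). Hence
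$$\|\mu\|^2+\operatorname{tr}\big((M_t+C')R\big)<\tau\le\|\mu\|^2+\operatorname{tr}\big((M_t+C)R'\big).$$
It follows that $\operatorname{tr}(M_tR)<\operatorname{tr}((M_t+C)R')$. Average over $t$. ■

### C. The Signal-to-Interference Budget

Let $\mathcal U=S_1\cup\dots\cup S_L\cup\{i\}$, and define
$$H=L\sigma^2I+\sum_{j\in\mathcal U}A_j,\qquad \Gamma=L\,D_i^TH^{-1}D_i.$$
Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $\Theta=(M^\dagger)^{1/2}C(M^\dagger)^{1/2}$.

**Lemma 4:** With probability $1-o(1)$, the following holds. If $\|\Gamma\|\le\gamma L$, then $\ker M\subseteq\ker C$, and each $\lambda_l$ is at most the $l$-th eigenvalue of $(1+5\gamma)\Gamma+\Delta$, for some $\Delta\succeq0$ with $\operatorname{tr}\Delta\le1$.

*Proof:* Let $\mathcal X$ be the space of tuples $\mathbf w=(w_1,\dots,w_L)$ of vectors in $\mathbb R^m$ with $w_t-w_1\in\mathcal W$ for all $t$. Give it the Euclidean norm
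$$\|\mathbf w\|^2=\sum_tw_t^T\Sigma_tw_t+\|D_i^Tw_1\|^2.$$
Define maps from $\mathcal X$ to $\mathbb R^d$ by $\Phi\mathbf w=D_i^Tw_1$ and $\Psi\mathbf w=D_i^T\Pi^Tw_1$.

Split $\mathcal X$ into the diagonal $\{(w,\dots,w)\}$ and its orthogonal complement $\mathcal Z$, which has dimension $(L-1)q$. On the diagonal, the squared norm is at least $w^THw$. Hence
$$\Phi\Phi^*\preceq\Gamma/L+X,\qquad X=\Phi P_{\mathcal Z}\Phi^*,$$
where $P_{\mathcal Z}$ is the orthogonal projection onto $\mathcal Z$.

The norm and the space $\mathcal Z$ are symmetric in the blocks of $S_1\cup\{i\}$. Also, $\sum_{j\in S_1\cup\{i\}}\|D_j^Tw_1\|^2\le\|\mathbf w\|^2$. Summing this over an orthonormal basis of $\mathcal Z$ and using exchangeability gives $\mathbb E\operatorname{tr}X\le Lq/k'=o(\ell)$.

Thus, with probability $1-o(1)$, both $\mathcal L$ and $\operatorname{tr}X\le\ell$ hold. Assume these and $\|\Gamma\|\le\gamma L$. Then $\|\Phi\|^2\le2\gamma$.

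Since $\|\Sigma_0^{1/2}w_1\|\le\|\mathbf w\|$, the squared Hilbert–Schmidt norm of $\Phi-\Psi$ is at most $\ell_i\le\ell$. We also have
$$\Psi\Psi^*\preceq(1+\gamma)\Phi\Phi^*+(1+\gamma^{-1})(\Phi-\Psi)(\Phi-\Psi)^*.$$
Consequently,

$$L\Psi\Psi^*\preceq(1+\gamma)\Gamma+\Delta_0,\qquad \Delta_0\succeq0,\quad\operatorname{tr}\Delta_0=O(L\ell/\gamma)=o(1).\tag{12}$$

For $z\in\mathbb R^d$, the conditional variance $z^TM_tz$ is the minimum of $w^T\Sigma_tw$ over $w\in B_iz+\mathcal W$. The $L$ minimizers define a linear map $z\mapsto\mathbf w(z)\in\mathcal X$, and
$$\|\mathbf w(z)\|^2=Lz^TMz+\|\Phi\mathbf w(z)\|^2,\qquad\text{so}\qquad\|\mathbf w(z)\|^2\le\frac{Lz^TMz}{1-2\gamma}.$$

Because $\Pi^T$ annihilates $\mathcal W$, we have $z^TCz=\|\Psi\mathbf w(z)\|^2$. This proves the inclusion of kernels. It also gives $\Theta=Y^*\Psi^*\Psi Y$, where $Yz=\mathbf w((M^\dagger)^{1/2}z)$ and $\|Y\|^2\le L/(1-2\gamma)$. The eigenvalues of $\Theta$ are therefore at most those of $L\Psi\Psi^*/(1-2\gamma)$. Apply (12) and $(1+\gamma)/(1-2\gamma)\le1+5\gamma$. ■

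**Lemma 5:** Suppose that $\ker M\subseteq\ker C$, that either $\sum_l\lambda_l=O(a)$ or $\max_l\lambda_l=O(1)$, and that

$$\sum_lf_s(\lambda_l)\le sa'+(1-s)b'\qquad\text{for all }0<s<1.\tag{13}$$

Then, for large $a$, some admissible pair violates (8).

*Proof:* Work on the range of $M$, and extend $R$ and $R'$ by the identity on its kernel. For $0\le s\le1$, put
$$R=(I+\Theta)(I+s\Theta)^{-1},\qquad U=M^{1/2}RM^{1/2},$$
$$R'=(M+C)^{-1/2}U(M+C)^{-1/2}.$$
Both sides of (8) then equal $\operatorname{tr}U$. It remains to choose $s$ so that the pair is admissible.

The eigenvalues of $R$ are $(1+\lambda_l)/(1+s\lambda_l)$, and those of $R'$ are $1/(1+s\lambda_l)\le1$. By (7),
$$sK(R)+(1-s)K(R')=\sum_lf_s(\lambda_l).$$

If $K(R')\le b'$ at $s=1$, take $s=1$, for which $R=I$. Otherwise, choose $s\in(0,1)$ with $K(R')=b'$. Then (13) gives $K(R)\le a'$. Since $h(1/(1+z))\le z$ for $z\ge0$, we have $b'\le s\sum_l\lambda_l/2$. Hence, under either size hypothesis,
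$$\|R\|\le\min\{1/s,\ 1+\max_l\lambda_l\}=O(1).\qquad■$$

### D. Completion of the Proof

Suppose that $m_e\le(1-\delta)kF^*$ along a subsequence, for a fixed $\delta>0$.

The matrix $H-L\sigma^2I$ has trace at most $Lkd$. By concavity of $z\mapsto z/(L\sigma^2+z)$,
$$\sum_{j\in\mathcal U}\operatorname{tr}(A_jH^{-1})\le m\,\frac{Lkd/m}{L\sigma^2+Lkd/m}=m_e.$$
The blocks of $\mathcal U$ are exchangeable, so $\mathbb E\operatorname{tr}\Gamma\le m_e/k'$. With probability at least $\gamma/(1+\gamma)$, therefore,
$$\operatorname{tr}\Gamma\le(1+\gamma)m_e/k'=O(a)=o(L).$$

For large $a$, some draw satisfies this bound and the conclusions of Lemmas 3 and 4. For that draw,
$$\sum_l\lambda_l\le(1+O(\gamma))(1-\delta)F^*+1.$$
Take $\gamma$ small in terms of $\delta$ and $c$. By Lemma 1(ii), the right side is then at most the value of $F^*$ for the exponents $(a',b')$. Lemma 1(iii) gives (13), and Lemma 5 contradicts Lemma 3. ■

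## APPENDIX C
## PROOF OF THEOREM 2

Put $\lambda=m_e/(kr)$ and $\tilde y=\sqrt{r/d}\,y$. The scores are a common multiple of $\|U_i^T\tilde y\|^2$. Given $D$ and $S$,
$$U_i^T\tilde y\sim\mathcal N(0,V_i+\mathbf 1_{i\in S}I),\qquad V_i=\frac{\sigma^2r}dI+\sum_{j\in S\setminus\{i\}}U_i^TU_jU_j^TU_i.$$
The mean of $V_i$ lies between $(1-1/k)\lambda^{-1}I$ and $\lambda^{-1}I$.

Given $U_i$ and a unit vector $z$, the variables $\|U_j^TU_iz\|^2$ for $j\ne i$ are independent. They have mean $r/m$ and sub-exponential norm $O(r/m)$. Bernstein's inequality and a $1/4$-net of size $9^r$ [16] give

$$\Pr\big(\|\lambda V_i-I\|>1/r\big)\le2\cdot9^re^{-\Omega(k/r^2)}=o(e^{-a}).\tag{14}$$

Let $u_+,v_+$ be the solutions in Definition 1 for the exponents $(1+\eta)(a,b)$. By Lemma 1(ii), we can fix $\eta>0$ such that $u_+/v_+-1\le(1+\delta/2)F(r)/r$. Since $F(r)\ge2a$, this gives $1+\lambda\ge u_+/v_++\delta a/r$. The ratio $u_+/v_+$ is bounded and $a\to\infty$, so eventually
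$$(1+1/r)u_+<(1-1/r)(1+\lambda)v_+.$$

Set $\tau=(r+1)u_+/\lambda$, and work outside the event in (14). By Chernoff's bound, an inactive block has $\|U_i^T\tilde y\|^2\ge\tau$ with probability at most
$$\Pr(\chi_r^2\ge ru_+)\le e^{-(1+\eta)a}.$$
An active block has $\|U_i^T\tilde y\|^2<\tau$ with probability at most
$$\Pr(\chi_r^2\le rv_+)\le e^{-(1+\eta)b}.$$

Finally, $|S\setminus\hat S|$ is at most the number of blocks on the wrong side of $\tau$. Indeed, either every missed block is below $\tau$, or every selected block is at or above it. Hence
$$\mathbb E\,p(D,D)\le\rho^{-1}o(e^{-a})+o(e^{-b})=o(\epsilon).\qquad■$$

## APPENDIX D
## PROOF OF THEOREM 3

We use the setup and lemmas of Appendix B. Suppose that $m_e\le(1-\delta)kF(d)/\omega$ along a subsequence, for a fixed $\delta>0$. Put $\Lambda=\sigma^2+kd/m=kd/m_e$.

The set $\mathcal U$ is uniform of size $Lk'+1$. Near tightness therefore gives $\mathbb EH\succeq(1-2\gamma)L\Lambda I$ for large $a$. Also $\|A_j\|_F^2\le\omega d$, and sampling without replacement does not increase variance. Hence
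$$\mathbb E\|H-\mathbb EH\|_F^2\le Lk\omega d.$$

Let $z$ be the number of eigenvalues of $H$ below $(1-3\gamma)L\Lambda$. Each contributes at least $(\gamma L\Lambda)^2$ to $\|H-\mathbb EH\|_F^2$. Using $\omega\ge1$ and $F(d)^2=O(ad)$,
$$\mathbb Ez\le\frac{\omega m_e^2}{\gamma^2Lkd}\le\frac{kF(d)^2}{\gamma^2Ld}=o(k).$$

Let $G$ be the part of $H^{-1}$ on the corresponding eigenvectors. Then $\sum_{j\in\mathcal U}\operatorname{tr}(A_jG)\le z$. By exchangeability,
$$\mathbb E[L\operatorname{tr}(A_iG)]\le\mathbb Ez/k'=o(1).$$
With probability $1-o(1)$, we thus have
$$\Gamma\preceq\frac{\omega m_e}{(1-3\gamma)kd}\,I+\Delta',\qquad\Delta'\succeq0,\quad\operatorname{tr}\Delta'\le1.$$
In particular $\|\Gamma\|=O(1)$, since $F(d)=O(d)$.

Choose a draw that satisfies this bound and the conclusions of Lemmas 3 and 4. Then $\lambda_l\le\bar\lambda+\delta_l$, where
$$\bar\lambda=(1+O(\gamma))(1-\delta)F(d)/d,\qquad\delta_l\ge0,\quad\sum_l\delta_l\le3.$$
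For small $\gamma$, Lemma 1(ii) shows that $d\bar\lambda$ is at most the value of $F(d)$ for the exponents $(1-4\gamma)(a,b)$. By Lemma 1(iii) and $0\le f_s'\le1$, for large $a$,
$$\sum_lf_s(\lambda_l)\le(1-4\gamma)\big(sa+(1-s)b\big)+3\le sa'+(1-s)b'.$$
Since $\max_l\lambda_l=O(1)$, Lemma 5 contradicts Lemma 3. ■
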